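\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Exact stability gap of RNNs]
{Exact stability gap of recurrent neural networks reconstructing discrete dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a diffeomorphism which is embedded in a recurrent neural network, or in delay coordinates, and is regenerated by feeding a readout back as the input.
We give an exact formula for the stability gap of Berry and Das, that is, for the unavoidable increase of the maximal Lyapunov exponent.
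The gap can be positive, but it vanishes for delay coordinates with one spare delay, and for almost every contracting tanh network with scalar input which embeds the system and has a spare neuron.
We also determine when a readout can make the embedded system attracting in the usual closed loop.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how much instability has to be added to a discrete dynamical system when a recurrent neural network (RNN) regenerates it.
Data fix the readout only on the embedded invariant set. Its derivatives in the other directions create spurious Lyapunov exponents, which may exceed the true ones (see Dechert-Gen\c{c}ay \cite{DG} and Sauer-Tempkin-Yorke \cite{STY}).
These exponents enter the known bounds on forecast errors \cite{BD1,GLO}, and they decide whether the reconstruction is attracting \cite{LHO}.
Berry-Das \cite{BD1,BD2} called the smallest possible excess the \emph{stability gap}, and proved an upper bound \cite[Theorem 3]{BD1} which is never below $\log 2$.
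To our knowledge this is the only general estimate, and it leaves open whether the gap vanishes even for delay coordinates (for attracting extensions in which all state coordinates may be modified, see \cite{HHD}, and for a numerically supported redesign of the network, see \cite{OYSS}).
We compute the gap exactly.

Our argument has some parallels with the construction of Nakayama-Yoneda \cite{NY}, who also point out the gap.
They specify the feedback by a finite dictionary of keys and values, use recurrence to return to the keys, and treat a determinant as a polynomial in its free entries.
Their network generates a quantized series and contains no copy of the system, so they do not address the infimum of Berry-Das.
We store feedback gains as the values, and we choose a free entry so that a determinant \emph{vanishes}.
Recurrence then turns a loss of rank at one key into a loss of rank along almost every orbit.

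We work in the framework of \cite{BD1}, with invertible dynamics and a differentiable embedding.
Let $f$ be a $C^1$ diffeomorphism of an $m$-dimensional manifold $M$, let $\Omega=f(\Omega)$ be compact, and let $\mu$ be an ergodic invariant probability measure on $\Omega$.
The observation $\phi:M\to\R^d$, the network $g:\R^d\times\R^L\to\R^L$ and the state $\Phi:M\to\R^L$ are $C^1$ maps. We assume that
\begin{equation}\label{embedding}
\begin{cases}
\text{$\Phi|_\Omega$ is injective, and $D\Phi(x)$ is injective for $x\in\Omega$},\\
\Phi(fx)=g(\phi(x),\Phi(x))\quad\text{for}\quad x\in\Omega.
\end{cases}
\end{equation}
The two basic examples are the tanh network
\begin{equation}\label{tanh}
g(u,y)=\tanh(Wy+W^{in}u+b),\qquad \|W\|<1,
\end{equation}
and the delay coordinates with $Q$ delays ($L=Qd$),
\begin{equation}\label{delay}
g(u,y_1,\dots,y_Q)=(u,y_1,\dots,y_{Q-1}),\quad
\Phi_Q(x)=(\phi(f^{-1}x),\dots,\phi(f^{-Q}x)).
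\end{equation}
A readout $w\in C^1(\R^L,\R^d)$ can be fed back in two ways:
\begin{align}
S_w(y)&:=g(w(y),y), && w\circ\Phi=\phi\quad\text{on }\Omega,\label{S}\\
T_w(u,y)&:=(w(y),g(u,y)), && w\circ\Phi=\phi\circ f\quad\text{on }\Omega.\label{T}
\end{align}
We call $w$ \emph{admissible} if it satisfies the condition on the right, and all infima are over admissible $w$.
The map $S_w$ is the usual closed loop, and $T_w$ is the one of \cite{BD1,BD2}. The latter is harder to stabilize, because its readout does not see the current input $u$.

Next we define the exponents.
Let $T_x\Omega$ be the common kernel of the differentials $D\psi(x)$ of all $\psi\in C^1(M)$ which vanish on $\Omega$.
Then $Df(x)T_x\Omega=T_{fx}\Omega$, and an identity of $C^1$ maps on $\Omega$ can be differentiated along $T_x\Omega$.
Let $\lambda_\Omega$ be the maximal Lyapunov exponent of $Df$ on these spaces with respect to $\mu$.
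Let $\lambda(S_w)$ and $\lambda(T_w)$ be the maximal exponents of the two loops with respect to the images of $\mu$ under $\Phi$ and $(\phi,\Phi)$. Then
\begin{equation*}
\text{stability gap}:=\inf_w\lambda(T_w)-\lambda_\Omega.
\end{equation*}
(In \cite{BD1}, $\Omega=\supp\mu$ and one subtracts the maximal exponent of $Df$ on $TM$. This equals $\lambda_\Omega$ if $\Omega=M$, or if it is positive and $\Omega$ contains the unstable manifolds. We evaluate the infimum itself, so either normalization is covered.)

For $x\in\Omega$ put
\begin{equation*}
E_x:=D\Phi(x)T_x\Omega,\quad A_x:=\partial_yg(\phi(x),\Phi(x)),\quad B_x:=\partial_ug(\phi(x),\Phi(x)).
\end{equation*}
Define $C_x:E_x\to\R^d$ by $C_xD\Phi(x)\xi=D\phi(x)\xi$, and let $\hat E_x:=\{(C_x\eta,\eta):\eta\in E_x\}$.
The derivatives $DS_w$ and $DT_w$ preserve $E$ and $\hat E$ respectively, and there they are conjugate to $Df$.
Their maximal exponents on $\R^L/E_x$ and $(\R^d\oplus\R^L)/\hat E_x$ are the largest \emph{spurious} exponents, denoted by $\lambda^\perp(S_w)$ and $\lambda^\perp(T_w)$.

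Two kinds of error cannot be corrected by a readout.
The first consists of state errors which the input does not reach. Let
\begin{equation*}
R_x:=E_x+\sum_{k\geq 0}A_{f^{-1}x}\cdots A_{f^{-k}x}B_{f^{-k-1}x}\R^d,
\end{equation*}
and let $\lambda_R$ be the maximal exponent of the maps $\R^L/R_x\to\R^L/R_{fx}$ induced by $A_x$.
It is at most the maximal exponent $\lambda(A)$ of $A$, known as the conditional exponent of the network.
The second consists of input errors which only move the state along the embedded set, and so are never detected.
Let $Z_x$ be the space of $u_0\in\R^d$ for which there is an infinite sequence with
\begin{equation}\label{hidden}
B_{f^nx}u_n\in E_{f^{n+1}x},\qquad u_{n+1}=-C_{f^{n+1}x}B_{f^nx}u_n\qquad(n\geq 0),
\end{equation}
and let $\lambda_Z$ be the maximal exponent of the maps $-C_{fx}B_x:Z_x\to Z_{fx}$.
Exponents may equal $-\infty$.
Our first theorem says that there is no other obstruction.

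\begin{theorem}\label{main}
Assume \eqref{embedding}, and assume that $\mu$ is not carried by a periodic orbit. Then
\begin{equation}\label{formula}
\inf_w\lambda^\perp(T_w)=\max\{\lambda_R,\lambda_Z\}
\quad\text{and}\quad
\inf_w\lambda^\perp(S_w)=\lambda_R.
\end{equation}
Consequently
\begin{equation*}
\text{\rm stability gap}=\max\{\lambda_\Omega,\lambda_R,\lambda_Z\}-\lambda_\Omega.
\end{equation*}
\end{theorem}

\begin{cor}\label{zero gap}
Under the same assumptions, the gap is zero in the following cases.
\begin{enumerate}
\item[(i)] $\lambda(A)\leq\lambda_\Omega$, and at some point $x\in\supp\mu$ we have $B_xu\notin E_{fx}$ for all $u\neq0$.
\item[(ii)] The network is \eqref{delay}, and either $D\Phi_{Q-1}$ is injective on $\Omega$, or $d=1$ and $Q>m$.
\item[(iii)] The network is \eqref{tanh} with $d=1$ and $L>m$, and $(W,W^{in},b)$ lies outside a Lebesgue null set depending on $f,\phi,\mu$.
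\end{enumerate}
In cases {\rm(ii)} and {\rm(iii)} both infima in \eqref{formula} are $-\infty$.
\end{cor}

The spare delay in (ii) cannot be omitted (Remark \ref{positive}).
The second theorem concerns all orbits at once.
Let $\rho(S_w):=\lim_n\sup_{x\in\Omega}\|P^n_x\|^{1/n}$, where $P_x^n$ is the map induced by $DS_w^n$ on $\R^L/E_x$, and define $\rho(T_w)$ likewise.
When $\Omega=M$, the inequality $\rho<1$ means that the embedded manifold attracts a neighborhood exponentially.

\begin{theorem}\label{uniform}
Assume \eqref{embedding}, and assume that $\dim T_x\Omega$ is constant (for example, $\Omega=M$).
\begin{enumerate}
\item[(a)] With the supremum over all ergodic measures on $\Omega$, including the periodic ones,
\begin{equation*}
\inf_w\log\rho(S_w)=\sup_\mu\lambda_R(\mu).
\end{equation*}
In particular, if $\max_\Omega\|A_x\|<1$, then $\rho(S_w)<1$ for some admissible $w$.
\item[(b)] Suppose that $\Phi_q$ in \eqref{delay} satisfies \eqref{embedding}. For any $\epsilon>0$ and all sufficiently large $Q$, there is an admissible $w$ for $Q$ delays with $\rho(T_w)<\epsilon$.
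\end{enumerate}
\end{theorem}

As in \cite{BD1}, the readouts are arbitrary $C^1$ maps. We do not claim that a linear readout, or one found by a particular training method, attains these rates.

After linearization, \eqref{S} is a state feedback problem, and our treatment of it draws on the theory of time-varying regulators (see \cite{AM,GMTT,JN}).
The loop \eqref{T} is a memoryless output feedback problem. The closest results we know are those of \cite{AW,We}, on bringing a system with one input and one output to zero.
We need several inputs and outputs, no uniform controllability, and gains which are functions of the point $x$.
The step of sending a surviving vector into a decaying subspace is an algebraic counterpart of an idea in Bochi-Viana \cite{BV}.

\section{Proof of main theorems}

We begin with some conventions.
A \emph{family} $V$ is a Borel assignment of subspaces $V_x$ of a fixed Euclidean space. Quotients are identified with orthogonal complements.
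A \emph{cocycle} is a bounded Borel assignment of linear maps $P_x:V_x\to V_{fx}$, and $P^n_x:=P_{f^{n-1}x}\cdots P_x$.
A family $Y\subset V$ is \emph{invariant} if $P_xY_x\subset Y_{fx}$.
When a measure is fixed, we discard invariant null sets without comment.
By the subadditive ergodic theorem \cite{K}, the maximal exponent satisfies
\begin{equation*}
\lambda(P)=\inf_n\frac1n\int\log\|P_x^n\|\,d\mu=\lim_{n\to\infty}\frac1n\log\|P^n_x\|\quad\text{for a.e. }x.
\end{equation*}
We use two standard consequences.
\begin{itemize}
\item[(F1)] If $P_j\to P$ a.e. with a uniform bound, then $\limsup_j\lambda(P_j)\leq\lambda(P)$.
\item[(F2)] If $Y$ is invariant, then $\lambda(P)$ is the larger of the exponents on $Y$ and on $V/Y$.
\end{itemize}
The first is Fatou's lemma. In the second, the inequality $\geq$ is clear. For $\leq$, note that $P$ is block triangular on $Y\oplus Y^\perp$. Rescaling one summand makes the off-diagonal block arbitrarily small without changing $\lambda(P)$, and (F1) applies.

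First we show that the derivative of the readout off $E_x$ is essentially free.
Let $\mathcal I$ be the set of $C^1$ functions on $\R^L$ which vanish on $\Phi(\Omega)$.
Adding an element of $\mathcal I^d$ to an admissible readout keeps it admissible.

\begin{prop}\label{dictionary}
Both loops have admissible readouts, and the set $\{(x,\eta):\eta\in E_x\}$ is closed.
Let $F_x$ be a bounded Borel assignment of $d\times L$ matrices with $F_xE_x=0$.
Then there are $\psi_j\in\mathcal I^d$ such that the matrices $D\psi_j(\Phi(x))$ are uniformly bounded on $\Omega$ and converge to $F_x$ for $\mu$-a.e. $x$.
If $F$ is continuous, the convergence can be made uniform on $\Omega$.
\end{prop}

\begin{proof}
Fix $x\in\Omega$. By \eqref{embedding} and compactness, on a small ball around $\Phi(x)$ there is a $C^1$ map $p$ into $M$ such that $p(\Phi(x'))=x'$ for all $x'$ near $x$, and for all $x'\in\Omega$ with $\Phi(x')$ in the ball.
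Gluing the maps $\phi\circ p$, or $\phi\circ f\circ p$, by a partition of unity gives admissible readouts.
After multiplication by a cutoff, the components of $\mathrm{id}-\Phi\circ p$ and the functions $\psi\circ p$ with $\psi|_\Omega=0$ belong to $\mathcal I$.
A vector killed by all their differentials at $\Phi(x)$ lies in $E_x$. Conversely, the differential of any element of $\mathcal I$ kills $E_x$. Hence
\begin{equation}\label{annihilator}
\{D\psi(\Phi(x)):\psi\in\mathcal I\}\ \text{is the annihilator of }E_x,
\end{equation}
and the closedness follows.

Let $\epsilon>0$, and let $\Omega'\subset\Omega$ be a compact set on which $F$ is continuous.
For $x\in\Omega'$, use \eqref{annihilator} to choose $\psi_x\in\mathcal I^d$ with $D\psi_x(\Phi(x))=F_x$.
Choose a ball $O_x$ around $\Phi(x)$ on which $\|D\psi_x-F_x\|<\epsilon$, and such that $\|F_{x'}-F_x\|<\epsilon$ whenever $x'\in\Omega'$ and $\Phi(x')\in O_x$.
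Finitely many balls $O_{x_i}$ cover $\Phi(\Omega')$. They are the keys of our dictionary, and the $\psi_{x_i}$ are the values.
Take smooth $\chi_i\geq0$ supported in $O_{x_i}$, with $\sum_i\chi_i\leq1$ and with equality on $\Phi(\Omega')$, and put
\begin{equation*}
\psi:=\sum_i\chi_i\psi_{x_i}.
\end{equation*}
Each $\psi_{x_i}$ vanishes on $\Phi(\Omega)$, so $D\psi=\sum_i\chi_iD\psi_{x_i}$ there.
Thus $\|D\psi\circ\Phi\|\leq\sup\|F\|+\epsilon$ on $\Omega$, and $\|D\psi\circ\Phi-F\|\leq2\epsilon$ on $\Omega'$.
Now take $\epsilon=1/j$ and, by Lusin's theorem, $\mu(\Omega')>1-2^{-j}$. For continuous $F$ take $\Omega'=\Omega$.
\end{proof}

The next lemma is the heart of the proof.
Its essential hypothesis is $U'\subset U$: the directions which the feedback cannot see are among those in which it acts.

\begin{lem}\label{key lemma}
Let $f$ be a homeomorphism of a compact metric space with an ergodic measure $\mu$ not carried by a periodic orbit.
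Let $P$ be a cocycle on $V$, let $G_x:\R^d\to V_{fx}$ be bounded Borel linear maps, put $U_{fx}:=G_x\R^d$, and let $U'\subset U$ be a family. Assume that
\begin{itemize}
\item[(R)] the only invariant family containing $U$ is $V$,
\item[(O)] the only invariant family contained in $U'$ is $0$.
\end{itemize}
Then there are bounded Borel linear maps $F_x:V_x\to\R^d$ with $F_xU'_x=0$ such that, for a.e. $x$, $(P+GF)^n_x=0$ for all large $n$.
\end{lem}

\begin{proof}
Consider all cocycles $X=P+GF$ with $F$ bounded, Borel and vanishing on $U'$.
They satisfy (R) and (O), since an $X$-invariant family which contains $U$, or is contained in $U'$, is also $P$-invariant.
The function $r(x):=\lim_n\rank X^n_x$ satisfies $r(x)\leq r(fx)$. By invariance and ergodicity of $\mu$, it is a.e. equal to an integer $r(X)$.
Choose $X$ for which $r:=r(X)$ is minimal. We must show that $r=0$. Put
\begin{equation*}
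N_x:=\bigcup_n\ker X^n_x,\qquad I_x:=\bigcap_n\ran X^n_{f^{-n}x}.
\end{equation*}
Both are monotone limits attained at a finite $n$, both families are $X$-invariant, and $N_x$ has codimension $r$.
The rank of $X^n_{f^{-n}x}$ has the same distribution as that of $X^n_x$, so $\dim I_x=r$.
Every product $X^k_xX^n_{f^{-n}x}$ has rank at least $r$, so $X^k_x$ is injective on $I_x$.
Therefore $V_x=I_x\oplus N_x$, and $X_x:I_x\to I_{fx}$ is an isomorphism.
Let $\pi_x$ be the projection onto $I_x$ along $N_x$, and let $Y_x:=\pi_xU_x$. We claim that
\begin{equation}\label{claim}
(X_x|_{I_x})^{-1}Y_{fx}\subset U'_x\cap I_x\quad\text{for a.e. }x.
\end{equation}

Suppose not. Then for some standard basis vector $e$ of $\R^d$, the vector
$v_x:=(X_x|_{I_x})^{-1}\pi_{fx}G_xe$
lies outside $U'_x$ on a set of positive measure.
On this set let $v'_x$ be the component of $v_x$ orthogonal to $U'_x$, and put $\ell_x:=\langle\,\cdot\,,v'_x\rangle/|v'_x|^2$. Then $\ell_xU'_x=0$ and $\ell_xv_x=1$.
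For an indeterminate $s$ we have
\begin{equation*}
\det\Big((X_x|_{I_x})^{-1}\pi_{fx}(X_x+sG_xe\,\ell_x)|_{I_x}\Big)=\det\big(\mathrm{id}+s\,v_x\ell_x|_{I_x}\big)=1+s.
\end{equation*}
We take the root $s=-1$, for which $(X_x-G_xe\,\ell_x)v_x\in N_{fx}$.
There are an integer $n$ and a subset $D$ of positive measure on which
\begin{equation*}
\|\ell_x\|\leq n,\qquad I_x=\ran X^n_{f^{-n}x},\qquad N_{fx}=\ker X^n_{fx}.
\end{equation*}
Periodic points have measure zero. Intersecting $D$ with a small ball, we may therefore assume that $f^jD\cap D=\emptyset$ for $1\leq j\leq n$.
Put $\tilde X_x:=X_x-G_xe\,\ell_x$ on $D$, and $\tilde X_x:=X_x$ elsewhere. This is again a cocycle of the form considered. For $x\in D$,
\begin{equation*}
\ran\tilde X^{2n+1}_{f^{-n}x}=X^n_{fx}\tilde X_xI_x.
\end{equation*}
This space has dimension less than $r$, because the nonzero vector $v_x\in I_x$ is sent to $0$.
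Hence $r(\tilde X)<r$, a contradiction. This proves \eqref{claim}.

Since $U'\subset U$, we have $U'_x\cap I_x\subset Y_x$. Together with \eqref{claim} this gives
\begin{equation*}
\dim Y_{fx}\leq\dim(U'_x\cap I_x)\leq\dim Y_x.
\end{equation*}
The two ends have the same integral, so equality holds a.e. Thus $Y_x=U'_x\cap I_x$ and $X_xY_x=Y_{fx}$.
By (O) we get $Y=0$, that is, $U\subset N$. By (R) we get $N=V$, that is, $r=0$.
\end{proof}

We now prove Theorem \ref{main}.
Differentiating \eqref{embedding} shows that $J_x:=A_x+B_xC_x$ maps $E_x$ onto $E_{fx}$ and is conjugate to $Df$ by $D\Phi$.
In particular $A_xE_x\subset E_{fx}+B_x\R^d$. Hence $R$ is the smallest family with
\begin{equation}\label{smallest}
E_x\subset R_x\quad\text{and}\quad A_xR_x+B_x\R^d\subset R_{fx}.
\end{equation}
Note also that $C_x$ is bounded, by compactness.

Fix an admissible $w_0$ for \eqref{T} and let $K^0_x:=Dw_0(\Phi(x))$.
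For every admissible $w$, the derivative of $T_w$ has the form
\begin{equation}\label{linearization}
(u,\eta)\mapsto(K_x\eta,\ A_x\eta+B_xu)\quad\text{with}\quad K_x|_{E_x}=C_{fx}J_x.
\end{equation}
Any cocycle of this form preserves the families
\begin{equation*}
\hat E_x\ \subset\ \hat Z_x:=\hat E_x+(Z_x\oplus0)\ \subset\ \R^d\oplus R_x\ \subset\ \R^d\oplus\R^L.
\end{equation*}
Indeed, $(C_x\eta,\eta)$ is sent to $(C_{fx}J_x\eta,J_x\eta)$, the third family is invariant by \eqref{smallest}, and
\begin{equation}\label{impulse}
(u,0)\mapsto(0,B_xu)\equiv(-C_{fx}B_xu,0)\mod\hat E_{fx}\qquad\text{if}\quad B_xu\in E_{fx}.
\end{equation}
The distance from $(u,0)$ to $\hat E_x$ is comparable to $|u|$, because $C$ is bounded. So the exponent on $\hat Z/\hat E$ is $\lambda_Z$.
The exponent on the last quotient is $\lambda_R$. Neither depends on $K$, and (F2) gives
$\lambda^\perp(T_w)\geq\max\{\lambda_R,\lambda_Z\}$.

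For the converse we apply Lemma \ref{key lemma} to the remaining quotient $V_x:=(\R^d\oplus R_x)/\hat Z_x$.
Let $P$ be induced by \eqref{linearization} with $K=K^0$, let $G_xu$ be the class of $(u,0)$ in $V_{fx}$, and let $U':=U$.
The preimage of $U_x$ in $\R^d\oplus R_x$ is $\R^d\oplus E_x$.
An invariant family containing $U$ therefore has a preimage $\R^d\oplus R'_x$, where $R'$ satisfies \eqref{smallest}. Hence $R'=R$, which is (R).
Next suppose that the class of $(u_0,0)$ and all its forward images lie in $U$.
The first image is the class of $(0,B_xu_0)$, so $B_xu_0\in E_{fx}$. By \eqref{impulse} it is the class of $(u_1,0)$, with $u_1$ as in \eqref{hidden}.
By induction $u_0\in Z_x$, so the class is zero. This is (O).

Let $F$ be given by the lemma. It defines bounded maps $R_x\to\R^d$ which vanish on $E_x$, and we extend them by zero on $R_x^\perp$.
The cocycle \eqref{linearization} with $K=K^0+F$ induces $P+GF$ on $V$, whose exponent is $-\infty$.
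By (F2), its exponent modulo $\hat E$ is $\max\{\lambda_R,\lambda_Z\}$.
With $\psi_j$ from Proposition \ref{dictionary}, (F1) gives
\begin{equation*}
\limsup_{j\to\infty}\lambda^\perp(T_{w_0+\psi_j})\leq\max\{\lambda_R,\lambda_Z\}.
\end{equation*}

For \eqref{S}, the derivative is $A_x+B_xK_x$ with $K_x|_{E_x}=C_x$. It preserves $E\subset R\subset\R^L$, and its exponent on $\R^L/R$ is $\lambda_R$.
Fix an admissible readout, and apply the lemma to $V:=R/E$ with $G$ induced by $B$ and with $U':=0$.
The preimage of an invariant family containing $U$ satisfies \eqref{smallest}, so (R) holds, and (O) is trivial.
The same approximation gives the second formula in \eqref{formula}.
Finally $\lambda(T_w)=\max\{\lambda_\Omega,\lambda^\perp(T_w)\}$ by (F2), and Theorem \ref{main} is proved.

\medskip

Next we deduce Corollary \ref{zero gap}.
If $Z_x=0$ on a set of positive measure, then $\lambda_Z=-\infty$, since almost every orbit visits this set. In the same way, $\lambda_R=-\infty$ if $R_x=\R^L$ on a set of positive measure.

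The condition on $x$ in (i) is open, by the closedness in Proposition \ref{dictionary}, and it implies $Z_x=0$. Thus $\lambda_Z=-\infty$ and $\lambda_R\leq\lambda(A)\leq\lambda_\Omega$, which proves (i).

For \eqref{delay}, $A$ is a nilpotent shift, so $\lambda_R=-\infty$.
Moreover $\Phi_Q(fx)=(\phi(x),\Phi_{Q-1}(x))$. If $D\Phi_{Q-1}(x)$ is injective, then $B_xu=(u,0,\dots,0)$ lies in $E_{fx}$ only for $u=0$, so $\lambda_Z=-\infty$.

In the remaining cases $d=1$ and $L>m$. Consider
\begin{equation*}
\Delta(x):=\det\big[A_{f^{-1}x}\cdots A_{f^{-k}x}B_{f^{-k-1}x}\big]_{k=0}^{L-1}.
\end{equation*}
Fix $x_0\in\supp\mu$, and suppose that $\Delta(x_0)\neq0$. Then $R_x=\R^L$ near $x_0$, so $\lambda_R=-\infty$.
If $Z_x\neq0$ a.e., then $B_x\in E_{fx}$ a.e., so $E$ itself satisfies \eqref{smallest} and $R=E$ a.e. This contradicts $\dim E_x\leq m<L$. Hence $\lambda_Z=-\infty$ as well.
For \eqref{delay} we have $\Delta=1$, which finishes (ii).

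For (iii) we argue as in the genericity lemma of \cite{NY}.
The sequence $y_n=\Phi(f^nx_0)$ is the unique fixed point in $\ell^\infty(\mathbb Z,\R^L)$ of the contraction
\begin{equation*}
(y_n)_n\mapsto\big(\tanh(Wy_{n-1}+W^{in}\phi(f^{n-1}x_0)+b)\big)_n.
\end{equation*}
This fixed point defines $\Delta(x_0)$ for all parameters with $\|W\|<1$, whether or not \eqref{embedding} holds.
The contraction is jointly real analytic in the sequence and the parameters, because $\tanh$ is bounded and holomorphic on a strip.
By the implicit function theorem, $\Delta(x_0)$ is real analytic on this convex parameter set.
Take $W$ to be one half of the lower shift and $W^{in}$ to be the first basis vector. Then the matrix defining $\Delta(x_0)$ is diagonal with positive entries.
So $\Delta(x_0)$ is not identically zero, and its zero set has measure zero. This proves (iii).

\begin{remark}\label{positive}
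The gap can be positive for \eqref{delay} with $Q=m=2$.
Let $h$ be a smooth function equal to the sign of $a$ for $|a|\geq1/4$. On $M=\R^2$ put
\begin{equation*}
\phi(a,b):=5a-5h(a)-b,\qquad f(a,b):=(\phi(a,b),a),
\end{equation*}
so that $\Phi_2=\mathrm{id}$. Let $\kappa:=(5-\sqrt{21})/2$. For $\sigma\in\{\pm1\}^{\mathbb Z}$, the sequence
$a_n:=\frac5{\sqrt{21}}\sum_k\kappa^{|k|}\sigma_{n+k}$
solves $a_n=\sigma_n+(a_{n-1}+a_{n+1})/5$. Hence $|a_n|\leq5/3$ and $\sigma_na_n\geq1/3$, and $(a_n,a_{n-1})$ is an orbit of $f$.
Let $\Omega$ be the set of all points $(a_0,a_{-1})$, and let $\mu$ be the image of the uniform Bernoulli measure.
Changing one distant symbol moves a point arbitrarily little in the direction $(1,\kappa)$ or $(\kappa,1)$. Thus $T_x\Omega=\R^2$, $R_x=\R^2$ and $Z_x=\R$.
On $\Omega$ the matrix $Df$ is constant with eigenvalues $\kappa^{\pm1}$, and $C_{fx}B_x=5$.
By Theorem \ref{main} the gap is $\log(5\kappa)>0$. With three delays it is zero.
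\end{remark}

\begin{remark}
Periodic orbits have to be excluded from the first formula in \eqref{formula}.
Take \eqref{delay} with $d=1$, $Q>m$ and $\Omega=M$, and let $\mu$ be the point mass at a fixed point $x$. The argument above still gives $\lambda_R=\lambda_Z=-\infty$.
But $DT_w$ has trace zero, so the $Q+1-m$ spurious eigenvalues have sum $-\tr Df(x)$, and
\begin{equation*}
e^{\lambda^\perp(T_w)}\geq\frac{|\tr Df(x)|}{Q+1-m}.
\end{equation*}
For the same reason, $Q$ has to depend on $\epsilon$ in Theorem \ref{uniform}(b).
\end{remark}

We turn to Theorem \ref{uniform}(a).
The inequality $\geq$ follows from $\lambda_R\leq\lambda^\perp(S_w)\leq\log\rho(S_w)$, which holds for every ergodic measure.
For the converse, fix real numbers $\alpha>\beta>\sup_\mu\lambda_R(\mu)$.
The family $E$ has a closed graph and constant dimension, so it is continuous.
On $V_x:=E_x^\perp\cong\R^L/E_x$, let $P$ be induced by $DS_{w_0}$ for an admissible $w_0$, and let $G$ be induced by $B$. Both are continuous.
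We call a word $(F_0,\dots,F_{n-1})$ of $d\times L$ matrices \emph{$\beta$-good at $x$} if
\begin{equation*}
\big\|(P_{f^{n-1}x}+G_{f^{n-1}x}F_{n-1})\cdots(P_x+G_xF_0)|_{V_x}\big\|<e^{\beta n}.
\end{equation*}
Let $O_k$ be the open set of points which have a $\beta$-good word of length at most $k$.

The union of the $O_k$ has full measure for every ergodic $\mu$.
If $\mu$ is not periodic, this holds because the proof of Theorem \ref{main} gave an $F$ with $\lambda(P+GF)=\lambda_R<\beta$.
If $\mu$ is periodic, apply Lemma \ref{key lemma} in the same way over the product of $(f,\mu)$ with an irrational rotation. This product is ergodic and not periodic, and $\lambda_R$ is unchanged.
By ergodic decomposition, the union has full measure for every invariant measure.

It follows that \emph{every} $x\in\Omega$ has an $\alpha$-good word.
Indeed, let $\nu$ be a weak limit point of the empirical measures of the orbit of $x$. Put $c:=\max\{1,e^{-\beta}\max\|P\|\}$, choose $\delta>0$ with $\delta\log c<\alpha-\beta$, and choose $k$ with $\nu(O_k)>1-\delta$.
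Since $O_k$ is open, there is a $t\geq1$ such that at most $\delta t$ of the points $x,\dots,f^{t-1}x$ lie outside $O_k$.
Follow the orbit, using a $\beta$-good word when the current point is in $O_k$ and the single letter $0$ otherwise, until the total length $n$ is at least $t$.
The resulting product has norm at most $e^{\beta n}c^{\delta n}<e^{\alpha n}$.

By compactness we obtain a finite dictionary. Its keys are open sets covering $\Omega$, and its values are words which are $\alpha$-good on their keys with a uniform margin.
Divide $P$ and $G$ by $e^\alpha$, and consider
\begin{equation*}
v_{t+1}=P_{f^tx}v_t+G_{f^tx}a_t,\qquad v_0=v\in V_x.
\end{equation*}
Looking up one word after another gives controls $a_t$ for which $v_t$ and $a_t$ decay exponentially, uniformly in $x$.
Hence there is a constant $\Gamma$ such that, for all $n$,
\begin{equation*}
H_n(x,v):=\min_{a_0,\dots,a_{n-1}}\Big(\sum_{t=0}^{n}|v_t|^2+\sum_{t=0}^{n-1}|a_t|^2\Big)
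\end{equation*}
lies between $|v|^2$ and $\Gamma|v|^2$.

We extract a continuous feedback by the receding horizon argument of \cite{GMTT}.
An optimal trajectory for $H_n$ has $|v_t|^2\leq H_n(x,v)/(n+1)$ at some time $t\leq n$. Continuing optimally from that time up to time $n+1$ gives
\begin{equation*}
H_{n+1}(x,v)\leq\Big(1+\frac\Gamma{n+1}\Big)H_n(x,v).
\end{equation*}
The cost is a strictly convex quadratic function of the controls. So the first optimal control for $H_{n+1}(x,v)$ is $F_xv$, with $F_x$ linear and continuous in $x$. Then
\begin{equation*}
H_n(fx,(P_x+G_xF_x)v)\leq H_{n+1}(x,v)-|v|^2\leq\Big(1+\frac\Gamma{n+1}-\frac1\Gamma\Big)H_n(x,v).
\end{equation*}
For $n\geq\Gamma^2$ the factor is less than $1$. Undoing the scaling, we see that the uniform growth rate of $P+GF$ is less than $e^\alpha$.
By submultiplicativity this inequality is witnessed by products of one fixed length, so it persists under uniformly small perturbations.
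Extend $F_x$ by zero on $E_x$. Proposition \ref{dictionary} gives an admissible $w$ with $\rho(S_w)<e^\alpha$, which proves (a).

\medskip

Finally we prove (b). Fix $0<\theta<\epsilon$.
By (a) there is an admissible $w_1$ for $q$ delays with $\rho(S_{w_1})<\theta$. Write $Dw_1(\Phi_q(x))=(K_1(x),\dots,K_q(x))$ in $d\times d$ blocks.
Let $Q$ be so large that $s:=Q+1-q>\max\|K_1\|/\theta$. For $x\in\Omega$, define operators on sequences in $\R^d$ by
\begin{equation*}
(\mathcal Lu)_n:=u_n-\sum_{j=1}^qK_j(f^nx)u_{n-j},\qquad
(\mathcal Mu)_n:=u_n+\frac1sK_1(f^nx)u_{n-1}.
\end{equation*}
The coefficient of $u_{n-1}$ in $(\mathcal M^su)_n$ is $K_1(f^nx)$, and it cancels the one in $\mathcal L$. Therefore
\begin{equation*}
(\mathcal M^s\mathcal Lu)_{n+1}=u_{n+1}-K'_{f^nx}(u_{n-1},\dots,u_{n-Q})
\end{equation*}
for some $d\times Qd$ matrices $K'_x$, continuous in $x$.
The operator $\mathcal L$ kills the tangent sequences $u_n=D(\phi\circ f^n)(x)\xi$, $\xi\in T_x\Omega$.
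Hence $K'$ satisfies the condition in \eqref{linearization}, and the orbits of that cocycle are the solutions of $(\mathcal M^s\mathcal Lu)_n=0$, $n\geq1$.

Take such a solution with $|(u_0,\dots,u_{-Q})|\leq1$, and put $z^k:=\mathcal M^k\mathcal Lu$. For $n\geq1$ we have $z^s_n=0$ and
\begin{equation*}
z^k_n=z^{k+1}_n-\frac1sK_1(f^nx)z^k_{n-1}\qquad(0\leq k<s).
\end{equation*}
Downward induction on $k$ gives $(\mathcal Lu)_n=O(\theta^n)$, uniformly in $x$.
Modulo tangent sequences, a window of $q$ consecutive terms thus evolves by the cocycle induced by $DS_{w_1}$, with a forcing $O(\theta^n)$.
Since $\rho(S_{w_1})<\theta$, the window $(u_{n-Q+q-1},\dots,u_{n-Q})$ is within $O(\theta^n)$ of the corresponding window of a tangent sequence.
Subtract this sequence and use $(\mathcal Lu)_n=O(\theta^n)$ for $s$ further steps. We find that $(u_n,\dots,u_{n-Q})$ is within $O(\theta^n)$ of $\hat E_{f^nx}$.
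So the uniform growth rate modulo $\hat E$ is at most $\theta$.
Let $w_0$ be admissible for \eqref{T} with $Q$ delays, and apply Proposition \ref{dictionary} to $F_x=K'_x-Dw_0(\Phi_Q(x))$. This gives an admissible $w$ with $\rho(T_w)<\epsilon$, and Theorem \ref{uniform} is proved.

\end{document}
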